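# A short proof of the integrality criterion for big-M disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hooker and Osorio determined when the continuous relaxation of a big-M model of a disjunction has only integral extreme points once the continuous variables are fixed at any feasible value. Their criterion assumes bounded variables, valid big-M constants and no redundant disjuncts. This note proves it by taking one convex combination in the relaxation. The value function, auxiliary claim and intermediate value step of the original proof are not needed. The argument also yields criteria for disjunctions with redundant terms and for closed convex relaxations. A brief proof of the same authors' completeness theorem for resolution over finite domains is included.

## 1. Introduction

A branch-and-bound algorithm may find fractional values for the 0–1 variables that represent a disjunction, although the continuous variables already satisfy it. Hooker and Osorio [4, Theorem 4] characterized the big-M representations in which fixing the continuous variables at a feasible point never leaves a fractional extreme point. We show that their result follows directly from the convexity of the relaxation.

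### 1.1. General form of the problem

Let $T$ be a finite set, and consider the disjunction

$$\bigvee_{t\in T} A^t x\geqslant a^t,\qquad 0\leqslant x\leqslant m. \tag{1}$$

Disjunct $t$ has feasible set $S_t=\{x\mid A^tx\geqslant a^t,\ 0\leqslant x\leqslant m\}$. Disjunct $s$ is *redundant* if $S_s\subseteq S_t$ for some $t\neq s$. The continuous relaxation of the big-M model of (1) is the polytope $R$ defined by

$$\begin{aligned}
&A^tx\geqslant a^t-M_t(1-y_t),\quad t\in T,\\
&0\leqslant x\leqslant m,\qquad y\geqslant 0,\qquad \sum_{t\in T}y_t=1,
\end{aligned}\tag{2}$$

where the vectors $M_t$ are chosen so that

$$A^tx\geqslant a^t-M_t\quad\text{whenever } 0\leqslant x\leqslant m. \tag{3}$$

Write $P_x=\{y\mid (x,y)\in R\}$. The relaxation is *integral* if, for every $x$ satisfying (1), all extreme points of $P_x$ are integral. Any integral point of $P_x$ is a unit vector $e_t$, and $e_t\in P_x$ exactly when $x\in S_t$.

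### 1.2. Aim of this paper

The aim is a simpler proof of the integrality criterion, which we regard as the main theorem of [4]. No hypothesis is added, and no result of [4] is assumed. We also give a brief proof of the other principal result of that paper, the completeness of multivalent resolution [4, Theorem 7]. That second proof uses a standard method, and no novelty is claimed for it.

### 1.3. Previous work

Relaxations of disjunctions were studied systematically by Balas [1]. Beaumont [2] projected the big-M relaxation onto the continuous variables when each disjunct is a single inequality.

The notion of integrality used here and the criterion for it are due to Hooker and Osorio, whose proof is the only earlier one known to us. We keep their argument for sufficiency in shortened form. We also borrow two devices from their argument for necessity: moving along a segment inside one disjunct, and dividing the weight in $y$ between two coordinates. Section 3.2 identifies the steps that are removed.

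### 1.4. Other approaches

Much later work asks whether a formulation is *ideal*, a condition on the extreme points of the whole relaxation. Vielma [9] surveys this subject, and Qu and Lee [6] give conditions under which big-M lifting describes the convex hull. Van der Hulst and Walter [8] study implied integrality through the polyhedra obtained by fixing variables at integer values. The question here is different, because $x$ may be fixed at any real point that satisfies (1).

### 1.5. Outline of the paper

Section 2 shows the idea on an example. Section 3 proves the criterion and draws some consequences. Section 4, which is independent of the others, treats resolution.

## 2. Modeling examples

Consider $(x\geqslant 1)\vee(-x\geqslant -2)$ with $0\leqslant x\leqslant 3$ and $M_1=M_2=1$. Here $S_1=[1,3]$ and $S_2=[0,2]$. The points $(2,e_2)$ and $(3,e_1)$ lie in $R$, and so does their midpoint, which has $x=\frac52$ and $y=(\frac12,\frac12)$. This value of $x$ satisfies only the first disjunct, so $e_1$ is the only integral point of $P_x$. Since $P_x$ contains another point, the relaxation is not integral. No extreme point had to be computed to see this.

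By contrast, for $(x\geqslant 3)\vee(-x\geqslant 0)$ with the same bounds and $M_1=M_2=3$, the relaxation forces $x=3y_1$. It is integral, because the only feasible values of $x$ are 0 and 3.

## 3. Relaxations

### 3.1. The integrality criterion

We refer to the inequalities indexed by $t$ in (2) as *system* $t$. By (3), it holds at $y_t=0$ for every $x$ within the bounds. If $x\in S_t$, it also holds at $y_t=1$, and hence for all $y_t\in[0,1]$.

For $s\neq t$ with $S_s$ nonempty, define

$$y_{ts}=\max\{\lambda\mid A^tx\geqslant a^t-M_t(1-\lambda),\ x\in S_s,\ \lambda\leqslant 1\}. \tag{4}$$

This linear program in $(x,\lambda)$ is feasible with $\lambda=0$, so its maximum is attained and lies in $[0,1]$. If no disjunct is redundant, then $y_{ts}$ is defined for all $s\neq t$, since an empty $S_s$ would be contained in $S_t$.

**Theorem 1** (Hooker and Osorio [4]). *Assume that* (3) *holds and that no disjunct of* (1) *is redundant. Then $R$ is integral if and only if $y_{ts}=0$ for all distinct $s,t\in T$.*

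**Proof.** Suppose that every $y_{ts}$ is zero, and let $x\in S_s$ and $y\in P_x$. For $t\neq s$ the pair $(x,y_t)$ is feasible in (4), so $y_t=0$. Thus $P_x=\{e_s\}$.

Conversely, suppose that $R$ is integral and that $\lambda=y_{ts}>0$ is attained at $u\in S_s$. Put $w=\lambda e_t+(1-\lambda)e_s$. Then $(u,w)\in R$: system $t$ holds by (4), system $s$ because $u\in S_s$, and the others by (3). For any $v\in S_s$ and $0<\varepsilon\leqslant 1$, convexity gives

$$(x,y)=\varepsilon(u,w)+(1-\varepsilon)(v,e_s)\in R,\qquad x\in S_s. \tag{5}$$

Since $y_t>0$, some extreme point of $P_x$ has a positive $t$th coordinate. Being integral, it is $e_t$, and so $x\in S_t$. As $S_t$ is closed, letting $\varepsilon\to0$ gives $v\in S_t$. Hence $S_s\subseteq S_t$, contrary to hypothesis. □

Theorem 1 is Theorem 4 of [4], with $s$ in place of $t'$. The printed statement there has $0\leqslant x\leqslant M_t$ for $0\leqslant x\leqslant m$ and cites its equation (23) for (24). The printed definition of integrality refers to the 0–1 model, which taken literally would make it vacuous. The hypotheses and definition above are the ones used in the proof in [4].

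Two corollaries in [4] treat disjointness and disjuncts that consist of one inequality. Both are contained in the following, where $A^{ti}$ is row $i$ of $A^t$.

**Corollary 1.** *Under the hypotheses of Theorem 1, $R$ is integral if and only if, for all $s\neq t$, there is a row $i$ with $M_{ti}>0$ such that $A^{ti}x=a^t_i-M_{ti}$ throughout $S_s$. In that case the sets $S_t$ are pairwise disjoint.*

**Proof.** Row $i$ in (4) reads $\lambda M_{ti}\leqslant g_i(x)$, where $g_i(x)=A^{ti}x-a^t_i+M_{ti}$ is nonnegative on $S_s$. A row of the stated kind forces $y_{ts}=0$. If there is no such row, then each $g_i$ with $M_{ti}>0$ is positive at some vertex of $S_s$. All of these $g_i$ are then positive at the average of the vertices, where a small $\lambda>0$ is feasible. Theorem 1 now gives the equivalence. Disjointness holds because $P_x=\{e_s\}$ for every $x\in S_s$. □

### 3.2. Comparison with the original proof

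The proof of necessity in [4] constructs a fractional extreme point in three stages.

1. It defines a value function $y_{ts}(x)$ by fixing $x$ in (4).
2. It proves a separate claim that this function equals $\max\{y_t\mid y\in P_x\}$ throughout $S_s$.
3. It joins a point where the function is positive to one where it is less than 1, and selects a point between them with a fractional value. This relies on the continuity of the function along the segment, which is left implicit.

The present proof takes the segment in $R$ instead of in $x$-space. A vector $y$ with $y_t>0$ then comes with each point $x$, and the largest possible value of $y_t$ no longer matters. Stages 1 and 3 are replaced by (5) and the closedness of $S_t$. Of stage 2 there remains only the check that the single point $(u,w)$ is feasible.

### 3.3. Redundant disjuncts and convex relaxations

The argument for necessity invokes nonredundancy only in its last sentence. It therefore gives a criterion without that hypothesis.

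**Corollary 2.** *Assume* (3), *but allow redundant disjuncts. Then $R$ is integral if and only if $y_{ts}=0$ whenever $S_s\not\subseteq S_t$.*

**Proof.** Necessity was shown in the proof of Theorem 1. For sufficiency, let $x\in S_s$ and $y\in P_x$. If $y_t>0$, then $t=s$ or $y_{ts}\geqslant y_t>0$. In either case $S_s\subseteq S_t$, so $e_t\in P_x$. Thus $y$ is a convex combination of unit vectors in $P_x$. □

From (5) onward, the proof does not use the form of the inequalities. Let $\Delta$ be the simplex spanned by the vectors $e_t$. For any $R\subseteq\mathbb R^n\times\Delta$, put $S_t=\{x\mid(x,e_t)\in R\}$. Define $P_x$ and integrality as before, with $x$ ranging over $\bigcup_tS_t$.

**Corollary 3.** *Let $R\subseteq\mathbb R^n\times\Delta$ be closed and convex, with $S_s\not\subseteq S_t$ for all $s\neq t$. Then $R$ is integral if and only if $P_x=\{e_s\}$ for all $s\in T$ and $x\in S_s$.*

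**Proof.** Sufficiency is immediate. Suppose that $R$ is integral, $u\in S_s$ and $w\in P_u\setminus\{e_s\}$. Then $w_t>0$ for some $t\neq s$. The sets $S_s$ and $S_t$ are closed and convex. Each $P_x$ is compact and convex, so it is the convex hull of its extreme points. The argument beginning at (5) therefore gives $S_s\subseteq S_t$, a contradiction. □

## 4. Logic processing

Let the variables $h_1,\ldots,h_n$ have finite nonempty domains $D_1,\ldots,D_n$. A *multivalent clause* is a formula $\bigvee_j(h_j\in H_j)$ with $H_j\subseteq D_j$. It is false exactly on the box $\prod_j(D_j\setminus H_j)$. The clauses $\bigvee_j(h_j\in H_{ij})$, $i\in I$, have the following *resolvent on* $h_k$:

$$\Big(h_k\in\bigcap_{i\in I}H_{ik}\Big)\vee\bigvee_{j\neq k}\Big(h_j\in\bigcup_{i\in I}H_{ij}\Big). \tag{6}$$

Starting from a clause set $S$, the resolution algorithm repeatedly adds a resolvent that no single current clause implies. There are finitely many clauses, so it stops at a set $S'\supseteq S$. Every resolvent of clauses in $S'$ is then implied by a clause of $S'$.

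Hooker and Osorio prove completeness by adapting Quine's longest-clause argument [7]. The proof below is a form of the classical semantic tree argument [5]. Resolution for these clauses has also been studied under the name of *signed* resolution, for which see [3].

**Theorem 2** (Hooker and Osorio [4]). *A nonempty set $S$ of multivalent clauses over finite domains implies a multivalent clause $C$ if and only if some clause of $S'$ implies $C$.*

The assumption that $S$ is nonempty is needed only when $C$ is a tautology.

**Proof.** An assignment that satisfies all parents of (6) either satisfies one of their terms with $j\neq k$ or has $h_k$ in every $H_{ik}$. It therefore satisfies (6), and so $S$ implies every clause of $S'$.

For the converse, call a box *covered* if a single clause of $S'$ is false throughout it. A nonempty box $B=\prod_jB_j$ is covered if, for some $k$, all its slices $\{h\in B\mid h_k=v\}$, $v\in B_k$, are covered. To see this, resolve the covering clauses on $h_k$. No $H_{ij}$ with $j\neq k$ meets $B_j$, and each $v\in B_k$ is missing from some $H_{ik}$. Hence (6) is false throughout $B$, as is a clause of $S'$ that implies it.

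Now let $S$ imply $C$, and let $B$ be the box on which $C$ is false. If $B$ is empty, any clause of $S$ implies $C$. Otherwise each point of $B$ is covered by a clause of $S$. Joining slices for $k=1,\ldots,n$ in turn shows that $B$ is covered, and its covering clause implies $C$. □

## 5. Conclusions

In an integral relaxation, a feasible point can give positive weight only to disjuncts that it satisfies. If one point of $S_s$ gives positive weight to disjunct $t$, then by convexity a dense set of points of $S_s$ do so, and $S_s$ lies inside $S_t$. This observation accounts for the criterion of Hooker and Osorio and for its extensions in Corollaries 2 and 3.
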